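\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\var}{\text{\rm -var}}
\newcommand{\fin}{\hfill$\Box$\par\medskip}
\newcommand{\pf}[1]{\par\noindent{\bf Proof of #1}.\ }

\begin{document}

\title{\bf A bang-bang principle for H\"older controls of rough differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

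\begin{abstract}
\noindent
We study the pathwise optimal control of a differential equation with smooth coefficients, driven by a one-dimensional fractional Brownian motion $B$ of index $H\in(0,1)$. A scalar control acts on the coefficient of $dB_t$, and its $\mu$-H\"older constant is at most $R$, where $1-H<\mu<1$. We determine the local form of the optimal controls, in two stages. When the cost is linear, we show that the problem splits along the levels of the signal, and we construct from $B$ a $\mu$-self-similar process $Z$ with stationary increments. In the nonlinear case, we prove that at almost every time where a switching function does not vanish, the increments of any optimal control are those of $RZ$ multiplied by the sign of this function, up to an error of higher order. The process $Z$ depends neither on the equation nor on the cost. As an application, we find the exact asymptotic loss caused by replacing an optimal control with its piecewise linear interpolation.
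\end{abstract}

\section{Introduction}

Control problems driven by a fractional Brownian motion (fBm) are often studied one path at a time. The noise is frozen, and one optimizes over controls which may depend on all of it. The resulting theory has developed along two lines.
\begin{enumerate}
\item When the control stays out of the coefficient of the rough signal, much of the classical theory survives. Optimal relaxed controls exist \cite{MN}, and there are maximum principles which describe them through the pointwise maximization of a Hamiltonian \cite{DFG,ACHT,FHTZ}.
\item When the control enters this coefficient, the problem degenerates unless its oscillations are restrained \cite{DFG}. Mazliak and Nourdin \cite{MN} bound the controls in a H\"older space, and obtain optimal controls by compactness for signals of H\"older index above $1/2$. Later works penalize a derivative \cite{AC} or a fractional derivative \cite{ICC} of the control, and study the value function. A necessary condition for adapted H\"older controls is given in \cite{HHS}.
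\end{enumerate}

We return here to the H\"older constraint of \cite{MN}. Let $B$ be a one-dimensional fBm of index $H\in(0,1)$, let $1-H<\mu<1$, and consider the equation in $\R^d$
\begin{equation}\label{eq}
x_t=x_0+\int_0^t\sigma(s,x_s,u_s)\,dB_s+\int_0^t b(s,x_s,u_s)\,ds,\qquad t\in[0,T].
\end{equation}
Given a compact interval $U$ and $R>0$, one minimizes, for each path of $B$,
\begin{equation}\label{cost}
\begin{gathered}
J(u)=\int_0^T\ell(t,x_t,u_t)\,dt+G(x_T)\\
\text{over}\quad \cU=\big\{u:[0,T]\to U\ :\ |u_t-u_s|\le R|t-s|^\mu\text{ for all }s,t\big\}.
\end{gathered}
\end{equation}
Compactness gives a minimizer but no information about it. We address the next question.
\begin{equation}\label{question}
\mbox{{\bf Problem}: `What does an optimal control $u\in\cU$ look like?'}
\end{equation}

For Lipschitz controls, the answer is the bang-bang principle: away from $\partial U$ one has $\dot u_t=\pm R$, according to the sign of an adjoint variable. For $\mu<1$, the constraint links all pairs of times and is not a condition on a derivative, so there is no Hamiltonian to maximize pointwise. Even the maximization of $\int u\,dg$ is not elementary. It is the dual of a transport problem with the concave cost $|t-s|^\mu$, for which Goldman and Trevisan \cite{GT} established duality when $g$ is irregular. We know of no earlier description of the optimizers when $g$ is a path of fBm. We answer (\ref{question}) in two stages.
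\begin{enumerate}
\item For linear costs, we prove that an isolated part of the graph of $g$ above a given level is optimized independently of the rest (Theorem \ref{locality}). From this we construct a process $Z$, a function of $B$ alone, which solves all these local problems at once (Theorem \ref{profile}). It is $\mu$-self-similar, has stationary increments, and its H\"older constant equals $1$ on every interval.
\item For (\ref{eq})--(\ref{cost}), with smooth data and with $\sigma$, $b$ and their derivatives bounded, let $p$ be the adjoint state of an optimal control $u$ and let $\psi_t=p_t\cdot\partial_u\sigma(t,x_t,u_t)$. Our main result (Theorem \ref{main}) is that, for almost every $t$ with $\psi_t\ne0$,
\begin{equation}\label{bang}
u_{t+h}-u_t=R\,\sgn(\psi_t)\,(Z_{t+h}-Z_t)+O(|h|^{\mu+\kappa}),\qquad h\to0,
\end{equation}
where $\kappa=\kappa(H,\mu)>0$. This holds almost surely, for all problems and all optimal controls simultaneously. Thus the equation and the cost influence the fine structure of $u$ through a single sign. We deduce that interpolating $u$ linearly with step $h$ increases the cost by $\big(cR\int_0^T|\psi_t|dt+o(1)\big)h^{\mu+H-1}$ in probability, where $c=c(H,\mu)>0$ (Theorem \ref{sampling}).
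\end{enumerate}
The range $\mu>1-H$ is the one allowed by Young's condition, and it includes the case $H\le1/2$, which is not treated in \cite{MN}. The noise and the control are scalar throughout, and controls are not required to be adapted. We say nothing about $u$ on the set $\{\psi=0\}$, but Proposition \ref{nondeg} gives conditions under which this set is negligible.

Some of our tools have classical ancestors. The no-crossing rule for concave costs, and the splitting of matchings into levels which it implies, are found in \cite{ABKKS,McCann}. Holroyd, Janson and W\"astlund \cite{HJW} showed that, for concave power costs, the minimal matching of two Poisson processes on the line is determined locally. Theorem \ref{profile} is an analogue for dual optimizers and fractional noise. Lemma \ref{stab} quantifies the convexity argument which shows that a Gaussian process has a unique maximizer \cite{KP}.

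Section 2 collects the facts that we need about Young integrals and fBm. Section 3 deals with linear costs, and Section 4 with the problem (\ref{eq})--(\ref{cost}).

\section{Young integrals and fractional Brownian motion}

We fix $H\in(0,1)$, $\mu\in(1-H,1)$, and the exponent
$$\theta=\tfrac12\big(H+\min(2H,1)\big),\qquad\text{so that}\quad H<\theta<\min(2H,1).$$
We write $f_{s,t}=f_t-f_s$. The H\"older seminorm, the $\rho$-variation seminorm and the supremum norm on an interval $I$ are denoted by $|f|_{\mu,I}$, $|f|_{\rho\var,I}$ and $|f|_{\infty,I}$, and we omit $I$ when it is the whole domain. Set
$$K=\{u:\R\to\R\ :\ |u|_\mu\le1\}.$$
A function with $\mu$-H\"older constant at most $1$ on a subset $S$ of $\R$ extends to an element of $K$, by the formula $\inf_{s\in S}(u_s+|t-s|^\mu)$. We use such extensions freely.

Let $u\in K$, and let $g$ have finite $\rho$-variation, where $\rho\ge1$ and $1/\rho+\mu>1$. By \cite{Young}, the Riemann--Stieltjes integral of $u$ against $g$ exists, even if $g$ has jumps, and
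\begin{equation}\label{young}
\Big|\int_s^tu\,dg-u_r\,g_{s,t}\Big|\le C|t-s|^\mu|g|_{\rho\var,[s,t]},\qquad r\in[s,t].
\end{equation}
Let $\cD$ be the space of functions $g:\R\to\R$ with bounded support and finite $\rho$-variation for some such $\rho$. For $g\in\cD$ and $u\in K$, put
$$\langle u,g\rangle=\int_\R u\,dg,\qquad\|g\|=\sup_{u\in K}\langle u,g\rangle,\qquad D(u,g)=\|g\|-\langle u,g\rangle\ge0.$$
Then $\|\cdot\|$ is a seminorm. If $g$ vanishes outside a compact interval $I$, then $\langle u,g\rangle$ depends only on the increments of $u$ on $I$, and
\begin{equation}\label{bounds}
\langle u,g\rangle\le|u|_{\mu,I}\|g\|,\qquad\|g\|\le C|I|^\mu|g|_{\rho\var}.
\end{equation}
The step functions $g^n_t=g_{\lfloor nt\rfloor/n}$ satisfy, by (\ref{young}) and H\"older's inequality,
\begin{equation}\label{step}
\|g-g^n\|\le Cn^{-\mu}\sum_k|g|_{\rho\var,[k/n,(k+1)/n]}=O(n^{1-\mu-1/\rho})\longrightarrow0.
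\end{equation}
Hence $u\mapsto\langle u,g\rangle$ is continuous on $K$ for locally uniform convergence, and the supremum defining $\|g\|$ is attained. As in \cite{GT}, we call $u\in K$ a {\it potential} of $g$ if $D(u,g)=0$. In that case $-u$ is a potential of $-g$, and $r^{-\mu}u_{t,t+r\cdot}$ is a potential of $\lambda g_{t+r\cdot}$ for all $t\in\R$ and $r,\lambda>0$.

Now let $(B_t)_{t\in\R}$ be a two-sided fBm with $B_0=0$. Its paths are locally $\beta$-H\"older for every $\beta<H$. For any function $f$ we set
$$f^{t,r}_s=r^{-H}f_{t,t+rs}.$$
Each $B^{t,r}$ is an fBm. The transformations $B\mapsto B^{1,1}$ and $B\mapsto B^{0,1/2}$ are mixing, because the covariances between $B$ and its iterates tend to zero. The Cameron--Martin space $\cH$ consists of the real functions
\begin{equation}\label{cm}
\varphi_t=\int_\R(e^{itz}-1)|z|^{-H-1/2}m(z)\,dz,\qquad m\in L^2,
\end{equation}
and $|\varphi|_\cH$ is a constant multiple of $\|m\|_{L^2}$. In particular, a smooth compactly supported $\varphi$ with $\varphi_0=0$ belongs to $\cH$, and $|\varphi|_\cH\le C(\|\varphi\|_{L^2}+\|\varphi''\|_{L^2})$. We use three standard properties of Gaussian measures \cite{Bogachev}.
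\begin{itemize}
\item[(a)] If $\varphi\in\cH$, $I$ is bounded and $\delta>0$, then $\PP(|B-\varphi|_{\infty,I}<\delta)>0$.
\item[(b)] If $\varphi\in\cH\setminus\{0\}$, then $B=B'+\xi\varphi$, where $\xi$ is a centered normal variable with variance $|\varphi|_\cH^{-2}$, independent of $B'$.
\item[(c)] If $S$ is measurable and $|S(w+\varphi)-S(w)|\le A|\varphi|_\cH$ for all $w$ and all $\varphi\in\cH$, then $\PP(|S(B)-\E S(B)|\ge y)\le2e^{-y^2/(2A^2)}$.
\end{itemize}

\section{First case: when the cost is linear in $u$}

In this section we describe potentials. Let $L$ be defined by $(2-2^\mu)L^\mu=3$. For an interval $I=[s,t]$, set $\hat I=[s-L|I|,\,t+L|I|]$.

\begin{definition}
Let $f:\R\to\R$, let $I$ be a compact interval and let $a\in\R$. If $f\le a$ on $\hat I\setminus I$, the function $(f-a)^+\one_I$ is called an island of $f$, with base $I$.
\end{definition}

The islands of $f$ with base $I$ depend only on the increments of $f$ on $\hat I$. Our first result is deterministic.

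\begin{thm}\label{locality}
If $g_1$ is an island of $g\in\cD$, then $\|g\|=\|g_1\|+\|g-g_1\|$. Consequently
$$D(u,g)=D(u,g_1)+D(u,g-g_1),\qquad u\in K,$$
and every potential of $g$ is a potential of $g_1$.
\end{thm}

\pf{Theorem \ref{locality}} Write $g_1=(g-a)^+\one_I$ and $F(y)=(y-a)^+-(-a)^+$. The function $F(g)-g_1$ is constant on $\hat I$. Lemmas \ref{levels} and \ref{gap} below give
$$\|g\|=\|g_1\|+\|F(g)-g_1\|+\|g-F(g)\|\ge\|g_1\|+\|g-g_1\|,$$
and the reverse inequality is the triangle inequality.\fin

\begin{lemma}\label{levels}
Let $F:\R\to\R$ be such that $F(0)=0$ and both $F$ and $y\mapsto y-F(y)$ are nondecreasing. Then $\|g\|=\|F(g)\|+\|g-F(g)\|$ for every $g\in\cD$.
\end{lemma}

\pf{Lemma \ref{levels}} Since $F$ is Lipschitz, $F(g)\in\cD$. By (\ref{step}), we may assume that $g$ is a right-continuous step function, with jumps in a finite set $S$. We have $\langle u,\one_{[s,t)}\rangle=u_s-u_t$, so linear programming duality gives
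$$\|g\|=\min\Big\{\sum_I|c_I|\,|I|^\mu\ :\ g=\sum_Ic_I\one_I\Big\},$$
where $I$ runs over the intervals $[s,t)$ with endpoints in $S$. Take a minimizer, and keep only the intervals with $c_I\ne0$.

Any two of them are nested or disjoint. Otherwise they are of the form $I=[s,t)$ and $I'=[s',t')$ with $s<s'<t<t'$, and
$$\one_I+\one_{I'}=\one_{[s,t')}+\one_{[s',t)},\qquad\one_I-\one_{I'}=\one_{[s,s')}-\one_{[t,t')}.$$
In both identities the right-hand side is strictly cheaper, by strict concavity of $y\mapsto y^\mu$ in the first and by monotonicity in the second. Applying the first identity to a small part of the coefficients if $c_Ic_{I'}>0$, and the second if $c_Ic_{I'}<0$, would lower the cost.

The intervals containing a given point therefore form a chain. Set $y_I=\sum_{I'\supsetneq I}c_{I'}$. Summing along this chain, we get, for every function $\Phi$ with $\Phi(0)=0$,
$$\Phi(g)=\sum_I\big(\Phi(y_I+c_I)-\Phi(y_I)\big)\one_I.$$
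For $\Phi=F$ and $\Phi={\rm id}-F$, the two coefficients of $\one_I$ have the sign of $c_I$ and add up to $c_I$. Hence $\|F(g)\|+\|g-F(g)\|\le\sum_I|c_I||I|^\mu=\|g\|$, which suffices.\fin

\begin{lemma}\label{gap}
If $g_1\in\cD$ vanishes outside $I$ and $g_2\in\cD$ is constant on $\hat I$, then $\|g_1+g_2\|=\|g_1\|+\|g_2\|$.
\end{lemma}

\pf{Lemma \ref{gap}} By scaling, let $|I|=1$. Let $u$ and $v$ be potentials of $g_1$ and $g_2$. After adding a constant, $|u|\le1$ on $I$. Let $O$ be the complement of the interior of $\hat I$, and let $d_s\ge L$ be the distance from $s\in O$ to $I$. The function $(y,z)\mapsto y^\mu+z^\mu-(y+z)^\mu$ increases in each variable and equals $3$ at $(L,L)$. Thus, for $s,t\in O$,
$$|v_{s,t}|\le(d_s+d_t)^\mu+1\le(d_s^\mu-1)+(d_t^\mu-1).$$
The compact intervals with center $v_s$ and radius $d_s^\mu-1>0$ therefore meet pairwise, so they have a common point $a$. The function equal to $a+u$ on $I$ and to $v$ on $O$ has H\"older constant at most $1$. Any extension $w\in K$ of it satisfies $\langle w,g_1+g_2\rangle=\|g_1\|+\|g_2\|$.\fin

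We can now construct the process which appears in (\ref{bang}).

\begin{thm}\label{profile}
Almost surely, there is exactly one $Z\in K$ with $Z_0=0$ which is a potential of every island of $B$. It is a measurable function $\cZ(B)$ of $B$, and for all $t\in\R$ and $r>0$ we have almost surely
\begin{equation}\label{equiv}
\cZ(B^{t,r})=r^{-\mu}Z_{t,t+r\cdot},\qquad\cZ(-B)=-Z.
\end{equation}
In particular, $Z$ is symmetric and $\mu$-self-similar, with stationary increments. Almost surely, $|Z|_{\mu,I}=1$ for every interval $I$ of positive length.
\end{thm}

The proof uses islands of one particular shape. Let $M=2+4L$, so that $\hat I=[-M,M]$ when $I=[-2,2]$. Let $\cE$ be the set of continuous paths $w$ such that
$$w_s\ge-1\ \text{ for }|s|\le1,\qquad w_s\le-3\ \text{ for }2\le|s|\le M,$$
and put $\Gamma(w)=(w+2)^+\one_{[-2,2]}$. For $w\in\cE$, this is an island of $w$, equal to $w+2$ on $[-1,1]$. If it belongs to $\cD$, then testing against $u_s=-s/4$ on $[-2,2]$ gives
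\begin{equation}\label{half}
\|\Gamma(w)\|\ge\frac14\int\Gamma(w)_s\,ds\ge\frac12.
\end{equation}
For such $w$ and $\delta\ge0$, we measure the spread of the near optimizers by
$$\Delta(w,\delta)=\sup\big\{|u_{0,s}-v_{0,s}|:\ |s|\le1,\ u,v\in K,\ D(u,\Gamma(w))\le\delta,\ D(v,\Gamma(w))\le\delta\big\}.$$
We set $\Delta(w,\delta)=0$ for $w\notin\cE$. Since $\{u\in K:u_0=0\}$ is compact, $\Delta(\cdot,\delta)$ is upper semicontinuous for the $\beta$-H\"older norm on $[-M,M]$ when $\beta>1-\mu$. So $\Delta(B,\delta)$ is a random variable. The next two lemmas say that these islands occur at many scales, and that their potentials are stable.

\begin{lemma}\label{scales}
We have $\PP(B\in\cE)>0$, and there is $c_0>0$ such that, for all $t\in\R$, $r>0$ and $n\ge1$,
$$\PP\big(B^{t,2^kr}\notin\cE\text{ for all }k=1,\dots,n\big)\le2e^{-c_0n}.$$
\end{lemma}

\pf{Lemma \ref{scales}} We may take $t=0$ and $r=1$. Let $w^0$ be smooth with compact support, equal to $0$ on $[-1,1]$ and to $-4$ on $\{2\le|s|\le M\}$. The function $f(w)=(1-|w-w^0|_{\infty,[-M,M]})^+$ vanishes outside $\cE$, and $\E f(B)>0$ by (a). Set $S(w)=\sum_{k=1}^nf(w^{0,2^k})$.

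Let $\varphi$ be as in (\ref{cm}), and let $a_j$ be the $L^2$ norm of $m$ on $\{2^{-j}\le|z|<2^{-j+1}\}$. The Cauchy--Schwarz inequality on each of these sets gives
$$|\varphi^{0,2^k}|_{\infty,[-M,M]}\le C\sum_{j\in\mathbb Z}\min(1,2^{k-j})\,2^{(j-k)H}a_j.$$
Since $0<H<1$, the right-hand side is the convolution of $(a_j)$ with a summable sequence, so its $\ell^2$ norm in $k$ is at most $C|\varphi|_\cH$. Hence $|S(w+\varphi)-S(w)|\le C\sqrt n\,|\varphi|_\cH$. On the event of the lemma we have $S(B)=0$, whereas $\E S(B)=n\,\E f(B)$. We conclude by (c).\fin

\begin{lemma}\label{stab}
With $\alpha=\mu/8$, we have $\E\,\Delta(B,\delta)\le C\delta^\alpha$ for $0<\delta\le1$. In particular, $\Delta(B,0)=0$ almost surely.
\end{lemma}

\pf{Lemma \ref{stab}} Let $\varphi\ne0$ be smooth and supported in $[0,1]$ or in $[-1,0]$. On $\{B\in\cE\}$, put $g=\Gamma(B)$, and let $W(\varphi)$ be the supremum of $\langle u,\varphi\rangle-\langle v,\varphi\rangle$ over the pairs $u,v$ in the definition of $\Delta(B,\delta)$. Elsewhere, put $W(\varphi)=0$. For such a pair and $\lambda>0$,
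$$\|g+\lambda\varphi\|\ge\|g\|-\delta+\lambda\langle u,\varphi\rangle,\qquad\|g-\lambda\varphi\|\ge\|g\|-\delta-\lambda\langle v,\varphi\rangle.$$
Therefore
\begin{equation}\label{second}
\lambda W(\varphi)\le\|g+\lambda\varphi\|+\|g-\lambda\varphi\|-2\|g\|+2\delta\qquad\text{on }\{B\in\cE\}.
\end{equation}
Write $B=B'+\xi\varphi$ as in (b), and fix $B'$. Since $\Gamma(w)=w+2$ on the support of $\varphi$ for $w\in\cE$, there is $g'\in\cD$ such that $\Gamma(B'+y\varphi)=g'+y\varphi$ for all $y$ with $B'+y\varphi\in\cE$. The function $\Phi(y)=\|g'+y\varphi\|$ is convex and $\|\varphi\|$-Lipschitz on $\R$. Its second differences are thus nonnegative, and
$$\int_\R\big(\Phi(y+\lambda)+\Phi(y-\lambda)-2\Phi(y)\big)dy=\lambda^2\big(\Phi'(+\infty)-\Phi'(-\infty)\big)\le2\lambda^2\|\varphi\|.$$
The density of $\xi$ is at most $|\varphi|_\cH/2$. Taking $\lambda=\sqrt\delta$ in (\ref{second}), we obtain
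\begin{equation}\label{width}
\E\,W(\varphi)\le\sqrt\delta\,\big(2+\|\varphi\|\,|\varphi|_\cH\big).
\end{equation}

Now let $\chi$ be a smooth probability density supported in $(0,1)$. For $1\le i\le N$, put $\chi_i(s)=N\chi(Ns-i+1)$ and $\varphi_i=\int_0^\cdot(\chi_i-\chi_1)$. Then $\varphi_i$ is supported in $[0,1]$, $\|\varphi_i\|\le1$ and $|\varphi_i|_\cH\le CN^2$. For $u\in K$ and $s\in[(i-1)/N,i/N]$, we have $|u_{0,s}-\langle u,\varphi_i\rangle|\le2N^{-\mu}$. The same construction works on $[-1,0]$. Summing (\ref{width}) over these functions gives
$$\E\,\Delta(B,\delta)\le4N^{-\mu}+CN^3\sqrt\delta.$$
It remains to choose $N=\lceil\delta^{-1/8}\rceil$.\fin

\pf{Theorem \ref{profile}} By the two lemmas, almost surely the set $A=\{k\ge0:B^{0,2^k}\in\cE\}$ is infinite, and $\Delta(B^{0,2^k},0)=0$ for all $k$. For $k\in A$, the function
$$g_k=(B+2\cdot2^{kH})^+\one_{[-2^{k+1},2^{k+1}]}$$
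is an island of $B$, and it is a rescaling of $\Gamma(B^{0,2^k})$. Let $Z^k$ be a potential of $g_k$ with $Z^k_0=0$. Its restriction to $I_k=[-2^k,2^k]$ is uniquely determined. This restriction is measurable, being the unique maximizer in a compact set.

The difference $g_k-B$ is constant on $I_k$. So every island of $B$ whose base $I$ satisfies $\hat I\subset I_k$ is an island of $g_k$, and $Z^k$ is one of its potentials by Theorem \ref{locality}. In particular, for fixed $j\in A$ and large $k\in A$, $Z^k$ is a potential of $g_j$, and hence agrees with $Z^j$ on $I_j$. The sequence $(Z^k)_{k\in A}$ is thus eventually constant on every bounded interval. Its limit $Z$ belongs to $K$ and is a potential of every island of $B$. Any other such function vanishing at $0$ is a potential of each $g_k$, so it equals $Z$.

The same reasoning with $-g_k$ shows that $-Z$ is a potential of every island of $-B$. The notion of island is preserved by translation and scaling. Hence (\ref{equiv}) follows from uniqueness. Finally, apply Lemma \ref{scales} at rational times and small scales. By (\ref{half}), almost surely every interval contains the base $I$ of an island $g$ with $\|g\|>0$. Then $\|g\|=\langle Z,g\rangle\le|Z|_{\mu,I}\|g\|$, so $|Z|_{\mu,I}=1$.\fin

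The process $Z$ governs the potentials of all the functions which resemble $B$ at small scales. These functions may depend on $B$ in an arbitrary way.

\begin{thm}\label{local}
There are $\kappa=\kappa(H,\mu)>0$ and, almost surely, a set $\cT\subset\R$ of full Lebesgue measure, determined by $B$, with the following property. Let $t\in\cT$, $g\in\cD$ and $\lambda\ne0$ satisfy, as $h,r\to0$,
\begin{equation}\label{hyp}
g_{t,t+h}=\lambda B_{t,t+h}+O(|h|^\theta),\qquad|g|_{1/\beta\var,[t-r,t+r]}=O(r^\beta)\ \text{ for all }\beta\in(0,H).
\end{equation}
Then every potential $u$ of $g$ satisfies
$$u_{t,t+h}=\sgn(\lambda)\,Z_{t,t+h}+O(|h|^{\mu+\kappa}).$$
If moreover $g-\lambda B$ is constant near $t$, then so is $u-\sgn(\lambda)Z$.
\end{thm}

\pf{Theorem \ref{local}} Replacing $(g,u)$ by $(g/\lambda,\sgn(\lambda)u)$, we may assume $\lambda=1$.

\smallskip
{\it First step: comparison at one scale.} Let $t$ be any time at which (\ref{hyp}) holds. Suppose that $r$ is small and $w=B^{t,r}\in\cE$, and put $f=g^{t,r}$. Then $|f-w|_{\infty,[-M,M]}\le Cr^{\theta-H}\le1$. So $f\le-2$ on $\{2\le|s|\le M\}$, and $\Gamma(f)$ is a rescaled island of $g$. By Theorem \ref{locality}, $\tilde u=r^{-\mu}u_{t,t+r\cdot}$ is a potential of $\Gamma(f)$. Setting $e=\Gamma(f)-\Gamma(w)$, we deduce that $D(\tilde u,\Gamma(w))\le2\|e\|$.

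We have $|e|_\infty\le Cr^{\theta-H}$ and $|e|_{1/\beta\var}\le Cr^{\beta-H}$ for every $\beta<H$. Fix $\beta_0\in(1-\mu,H)$. For $\beta\in(\beta_0,H)$, (\ref{bounds}) and interpolation give
$$\|e\|\le C|e|_{1/\beta_0\var}\le C|e|_\infty^{1-\beta_0/\beta}|e|_{1/\beta\var}^{\beta_0/\beta}\le Cr^{(\theta-H)(1-\beta_0/\beta)-(H-\beta)\beta_0/\beta}.$$
The exponent is positive for $\beta$ close to $H$. So there is $\eta=\eta(H,\mu)>0$ such that $D(\tilde u,\Gamma(w))\le r^\eta$ when $r$ is small enough. Since $r^{-\mu}Z_{t,t+r\cdot}$ is a potential of $\Gamma(w)$, we obtain
\begin{equation}\label{onescale}
\sup_{|h|\le r}|u_{t,t+h}-Z_{t,t+h}|\le r^\mu\Delta(B^{t,r},r^\eta)
\end{equation}
for all small $r$ such that $B^{t,r}\in\cE$. If $g-B$ is constant near $t$, then $e=0$ for small $r$, and $r^\eta$ can be replaced by $0$.

\smallskip
{\it Second step: choice of the scale.} Fix $\varepsilon\in(0,1)$ so small that $\kappa=(1-\varepsilon)(\mu+\alpha\eta/2)-\mu$ is positive. Let $\cT$ be the set of times $t$ such that
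\begin{itemize}
\item[(i)] for all large $k$, $\Delta(B^{t,2^{-k}},0)=0$ and $\Delta(B^{t,2^{-k}},2^{-k\eta})\le2^{-k\alpha\eta/2}$;
\item[(ii)] for all large $n$, there is an integer $k\in[(1-\varepsilon)n,n]$ with $B^{t,2^{-k}}\in\cE$.
\end{itemize}
For fixed $t$, the probabilities of failure are summable, by Lemma \ref{stab} and Markov's inequality for (i), and by Lemma \ref{scales} for (ii). By the Borel--Cantelli lemma and Fubini's theorem, $\cT$ almost surely has full measure.

Let $t\in\cT$ and $2^{-n-1}<|h|\le2^{-n}$, with $n$ large. Take $k$ as in (ii) and apply (\ref{onescale}) with $r=2^{-k}$. By (i),
$$|u_{t,t+h}-Z_{t,t+h}|\le2^{-k(\mu+\alpha\eta/2)}\le2^{-n(\mu+\kappa)}\le(2|h|)^{\mu+\kappa}.$$
The last assertion follows in the same way from $\Delta(B^{t,2^{-k}},0)=0$.\fin

\section{Second case: when the problem is nonlinear}

We now turn to (\ref{eq})--(\ref{cost}). By {\it data} we mean $d\ge1$, $x_0\in\R^d$, $T,R>0$, a compact interval $U$ of positive length, and ${\rm C}^\infty$ functions
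$$\sigma,b:[0,T]\times\R^d\times\R\to\R^d,\qquad\ell:[0,T]\times\R^d\times\R\to\R,\qquad G:\R^d\to\R,$$
where $\sigma$, $b$ and all their derivatives are bounded. To $u\in\cU$ we attach the state $x$, the Jacobian $X_t=\partial x_t/\partial x_0$, and the adjoint state $p$ given by
\begin{equation}\label{adjoint}
X_t^\top p_t=-X_T^\top\nabla G(x_T)-\int_t^TX_s^\top\nabla_x\ell\,ds.
\end{equation}
Coefficients are evaluated along $(s,x_s,u_s)$. Thus $dp=-\partial_x\sigma^\top p\,dB-(\partial_xb^\top p-\nabla_x\ell)\,dt$. We also define the {\it switching function} $\psi$ and the path $\Psi=\Psi^u$ by
$$\psi_t=p_t\cdot\partial_u\sigma(t,x_t,u_t),\qquad\Psi_t=\int_0^t\psi_s\,dB_s+\int_0^t(p_s\cdot\partial_ub-\partial_u\ell)\,ds.$$

These objects are classical when the signal and the control are Lipschitz. In general they are defined by continuity, thanks to the following known facts. Let $\beta<H$ satisfy $\beta+\mu>1$ and $2\beta\ge\theta$. Let the signal $B$ range over a bounded set of $\beta$-H\"older paths, and $u$ over $\cU$. Then $(x,X,X^{-1},p,\Psi)$ is bounded in $\beta$-H\"older norm, and depends continuously on $(B,u)$ for uniform convergence. Moreover, if $y$ is one of $x$, $p$, $\Psi$, and $y'$ is the coefficient of $dB$ in its equation, then, uniformly,
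\begin{equation}\label{euler}
|y_{s,t}-y'_sB_{s,t}|\le C|t-s|^\theta.
\end{equation}
For $\beta>1/2$, this is the theory of Young equations \cite{NR,MN}. For $\beta\le1/2$, we have $\mu>1/2$. The scalar path $B$ has a canonical geometric lift, and its Young pairing with $(u_t,t)$ is a geometric rough path \cite[Section 9.4]{FV}. The facts above are then the continuity theorem and the Euler estimate for a rough equation and its Jacobian \cite[Chapters 10 and 11]{FV}.

In particular, $J$ is continuous on the compact set $\cU$, so optimal controls exist, as in \cite{MN}. We call $u\in\cU$ {\it extremal} if
$$\int_0^Tu\,d\Psi^u=\max_{v\in\cU}\int_0^Tv\,d\Psi^u.$$

\begin{prop}\label{pmp}
Every local minimizer of $J$ on $\cU$ is extremal. If $u$ is extremal, there is a finite signed measure $\nu$, carried by $\{t\in[0,T]:u_t\in\partial U\}$, such that
$$g_t=\Psi^u_{(t\wedge T)\vee0}+\nu((-\infty,t])$$
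belongs to $\cD$ and $u/R$ is a potential of $g$.
\end{prop}

\pf{Proposition \ref{pmp}} Let $u$ and $u+v$ belong to $\cU$. Suppose first that the signal, $u$ and $v$ are Lipschitz, and let $y$ be the derivative of $x$ in the direction $v$. Then
$$d(p\cdot y)=v\,d\Psi+(\nabla_x\ell\cdot y+v\,\partial_u\ell)\,dt,\qquad y_0=0,\quad p_T=-\nabla G(x_T).$$
So the derivative of $J$ in the direction $v$ is $-\int_0^Tv\,d\Psi$, and
\begin{equation}\label{diff}
J(u+v)-J(u)=-\int_0^1d\varepsilon\int_0^Tv\,d\Psi^{u+\varepsilon v}.
\end{equation}
This identity extends to the general case by piecewise linear approximation, using the facts above and the continuity of the Young integral. If $u$ is a local minimizer, replace $v$ by $\delta v$, divide by $\delta$ and let $\delta\downarrow0$. We get $\int v\,d\Psi^u\le0$, so $u$ is extremal.

Now let $u$ be extremal. On ${\rm C}([0,T])$, define a convex function $f$ by $f(v)=-\int v\,d\Psi^u$ if $|v|_\mu\le R$, and $f(v)=+\infty$ otherwise. Then $u$ minimizes $f$ on the convex set of $U$-valued functions. The interior of this set contains a constant function, at which $f$ is finite. By the Moreau--Rockafellar sum rule, there is a measure $\nu\in\partial f(u)$ such that $\int(v-u)\,d\nu\ge0$ for all continuous $U$-valued $v$. The latter property shows that $\nu$ is carried by $\{u\in\partial U\}$. The former reads
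$$\int(v-u)\,d\Psi^u+\int(v-u)\,d\nu\le0\qquad\text{whenever }|v|_\mu\le R.$$
Taking $v=u\pm1$ gives $g_T=0$. So $g\in\cD$, and the inequality says that $u/R$ is a potential of $g$.\fin

Here is our main result.

\begin{thm}\label{main}
Almost surely, the following holds for all data and all extremal controls $u$, and in particular for all optimal controls. For almost every $t\in(0,T)$ such that $\psi_t\ne0$,
$$u_{t,t+h}=R\,\sgn(\psi_t)\,Z_{t,t+h}+O(|h|^{\mu+\kappa}),\qquad h\to0.$$
\end{thm}

\pf{Theorem \ref{main}} Let $g$ and $\nu$ be given by Proposition \ref{pmp}. For almost every $t\in\cT\cap(0,T)$, we have $|\nu|([t-r,t+r])=O(r)$ by Lebesgue's differentiation theorem. The path $\Psi$ is $\beta$-H\"older for all $\beta<H$ and satisfies (\ref{euler}). Hence (\ref{hyp}) holds at such a time, with $\lambda=\psi_t$. We apply Theorem \ref{local} to $u/R$. The exceptional event of that theorem does not depend on $g$, so it depends neither on the data nor on $u$.\fin

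\begin{corollary}\label{tangent}
Almost surely, for all data, all extremal $u$ and almost every $t$ with $\psi_t\ne0$, we have, for every continuous $\Phi:{\rm C}([-1,1])\to\R$,
\begin{equation}\label{birk}
\lim_{n\to\infty}\frac1n\sum_{k=k_0}^n\Phi\big(2^{k\mu}u_{t,t+2^{-k}\cdot}\big)=\E\,\Phi(RZ),
\end{equation}
where $k_0$ is so large that the terms are defined. At such a time, $u_t$ lies in the interior of $U$, and the H\"older constant of $u$ on every neighborhood of $t$ equals $R$.
\end{corollary}

\pf{Corollary \ref{tangent}} For fixed $t$ and $\Phi$, (\ref{equiv}) and Birkhoff's theorem give (\ref{birk}) almost surely with $Z$ in place of $u$ and with $R=1$. All the rescaled paths lie in one compact set, so countably many $\Phi$ suffice. By Fubini's theorem, the statement then holds for all $\Phi$ at almost every $t$. It passes to $u$ by Theorem \ref{main}, the uniform continuity of $\Phi$ on compact sets, and the symmetry of $Z$.

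By (\ref{birk}), every function in the support of the law of $RZ$ on $[-1,1]$ is a limit point of the rescalings of $u$. By Theorem \ref{profile}, this support contains a function $z$ with $z_0=0$ and $|z|_\mu=R$, together with $-z$. Hence $t$ is not a local extremum of $u$, and $u_t\notin\partial U$. The last assertion follows from the lower semicontinuity of $|\cdot|_\mu$.\fin

So on $\{\psi\ne0\}$ an optimal control saturates the H\"older constraint at arbitrarily small scales, and spends no time on $\partial U$. The next proposition gives two situations in which this set has full measure. Its proof is a variant of the true roughness argument of \cite{FS}.

\begin{prop}\label{nondeg}
Almost surely, $\psi_t\ne0$ for almost every $t$, for all $u\in\cU$ and all data satisfying one of the following conditions.
\begin{enumerate}
\item $d=1$, the functions $\sigma$ and $\partial_u\sigma$ vanish nowhere on $[0,T]\times\R\times U$, and $\partial_x\ell(t,x,a)\ne0$ for all $t$, all $a\in U$ and all $x$ outside a fixed countable set.
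\item $\mu>H$ (which is automatic if $H\le1/2$), $\nabla_x\ell\equiv0$, $\nabla G$ vanishes nowhere, and the fields $Y_0=\partial_u\sigma$, $Y_{k+1}=(\partial_xY_k)\sigma-(\partial_x\sigma)Y_k$ span $\R^d$ at every point of $[0,T]\times\R^d\times U$.
\end{enumerate}
\end{prop}

\pf{Proposition \ref{nondeg}} Suppose that a continuous function $f$ satisfies $f_{t,t+h}=\lambda_tB_{t,t+h}+o(|h|^H)$ for every $t$. If $t\in\cT$ and $\lambda_t\ne0$, then $f_{t,t+h}\ne0$ for $2r\le|h|\le Mr$, whenever $r$ is small and $B^{t,r}\in\cE$. There are arbitrarily small such $r$, so $t$ is not a density point of $\{f=f_t\}$. Hence $\lambda=0$ almost everywhere on each level set of $f$.

In the first case, this applies to $f=x$ by (\ref{euler}), so $\partial_x\ell(t,x_t,u_t)\ne0$ almost everywhere. By (\ref{adjoint}), $Xp$ is ${\rm C}^1$ with derivative $X\partial_x\ell$. The zeros of $Xp$ at which this derivative is nonzero are isolated. So $p\ne0$ and $\psi\ne0$ almost everywhere.

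In the second case, (\ref{euler}) and $\mu>H$ show that it applies to $f=p\cdot Y_k$, with $\lambda=p\cdot Y_{k+1}$. By induction, almost everywhere on $\{\psi=0\}$ we have $p\cdot Y_k=0$ for all $k$, that is, $p=0$. But $p$ never vanishes, by (\ref{adjoint}).\fin

We next compute what the oscillations of an optimal control are worth. Let $u^n$ be the linear interpolation of $u\in\cU$ at the times $t_k=kh$, where $h=T/n$. We have $u^n_t=\int_0^1u_{h\lfloor t/h+y\rfloor}\,dy$, so Jensen's inequality shows that $u^n\in\cU$.

\begin{thm}\label{sampling}
Fix the data, and let $u$ be a random element of $\cU$ which is almost surely extremal. Then, in probability,
$$\lim_{n\to\infty}\frac{J(u^n)-J(u)}{(T/n)^{\mu+H-1}}=c\,R\int_0^T|\psi_t|\,dt,\qquad\text{where}\quad c=\E\int_0^1(Z_s-sZ_1)\,dB_s\in(0,\infty).$$
\end{thm}

\pf{Theorem \ref{sampling}} For paths on $[0,1]$ which start at $0$, put $\Lambda(z,w)=\int_0^1(z_s-sz_1)\,dw_s$. Let $\beta$ be as in (\ref{euler}). Young's inequality with an exponent slightly below $\mu$, and interpolation, give $a\in(0,1)$ such that
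\begin{equation}\label{lambda}
|\Lambda(z,w)|\le C|z|_\infty^a|z|_\mu^{1-a}|w|_\beta.
\end{equation}
In particular, $c$ is finite. For $0\le k<n$, consider on $[0,1]$ the paths
$$u^{(k)}=h^{-\mu}u_{t_k,t_k+h\cdot},\qquad Z^{(k)}=h^{-\mu}Z_{t_k,t_k+h\cdot},\qquad B^{(k)}=B^{t_k,h}.$$

{\it First step: reduction to a sum.} Apply (\ref{diff}) with $v=u^n-u$, and let $\psi^\varepsilon$ be the switching function of $u+\varepsilon v$. It is bounded in $(\beta\wedge\mu)$-H\"older norm, and $\beta+\beta\wedge\mu\ge\theta$. By (\ref{euler}), the $\beta$-H\"older seminorm of $\Psi^{u+\varepsilon v}-\psi^\varepsilon_{t_k}B$ on $[t_k,t_{k+1}]$ is therefore $O(h^{\theta-\beta})$. Since $v_{t_k}=0$, the integral of $v$ against this path over $[t_k,t_{k+1}]$ is $O(h^{\mu+\theta})$. Hence, with $\bar\psi_k=\int_0^1\psi^\varepsilon_{t_k}d\varepsilon$,
$$h^{1-\mu-H}\big(J(u^n)-J(u)\big)=h\sum_k\Lambda(\bar\psi_ku^{(k)},B^{(k)})+O(h^{\theta-H}).$$
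By continuity with respect to the control, $\max_k|\bar\psi_k-\psi_{t_k}|\to0$.

\smallskip
{\it Second step: the limit.} The numbers $e_k=\big|\bar\psi_ku^{(k)}-R|\psi_{t_k}|Z^{(k)}\big|_\infty$ are bounded. Moreover $e_{\lfloor t/h\rfloor}\to0$ for almost every $t$. This is clear if $\psi_t=0$, and follows from Theorem \ref{main} otherwise. So $h\sum_ke_k^{2a}\to0$ almost surely, by dominated convergence. Since $h\sum_k|B^{(k)}|_\beta^2$ is bounded in $L^1$, (\ref{lambda}) and the Cauchy--Schwarz inequality allow us to replace the sum above by
$$R\,h\sum_k|\psi_{t_k}|\,\Lambda_k,\qquad\Lambda_k=\Lambda(Z^{(k)},B^{(k)}),$$
with an error tending to $0$ in probability. By (\ref{equiv}), the $\Lambda_k$ are distributed as the first $n$ terms of the sequence $\Lambda(\cZ(B^{k,1}),B^{k,1})$, which is stationary, ergodic and integrable, with mean $c$. Thus $h\sum_{t_k\in I}\Lambda_k\to c|I|$ in $L^1$ for every interval $I\subset[0,T]$, and $h\sum_k|\Lambda_k|$ is bounded in $L^1$. Approximating $|\psi|$ uniformly by step functions on fixed partitions gives the stated limit.

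\smallskip
{\it Third step: $c>0$.} Take $T=1$ and $g=B\one_{[0,1]}$, and let $u$ now be a measurably chosen potential of $g$. By Theorem \ref{local}, the second step applies with $R=1$ and $\psi\equiv1$. It shows that
$$h^{1-\mu-H}D(u^n,g)=h^{1-\mu-H}\int_0^1(u-u^n)\,dB\longrightarrow c\qquad\text{in probability}.$$
Let $m_k$ be the midpoint of $[t_k,t_{k+1}]$, and let $r=h/(4M)$. If $B^{m_k,r}\in\cE$, then $\Gamma(B^{m_k,r})$ is the rescaling of an island $g_k$ of $g$ with base $I_k=[m_k-2r,m_k+2r]$. By (\ref{half}), $\|g_k\|\ge r^{\mu+H}/2$. The intervals $\hat I_k$ are disjoint, so repeated use of Theorem \ref{locality} gives $D(u^n,g)\ge\sum_kD(u^n,g_k)$. On $I_k$, the function $u^n$ is affine with slope at most $h^{\mu-1}$ in absolute value, so $|u^n|_{\mu,I_k}\le M^{\mu-1}$. By (\ref{bounds}),
$$D(u^n,g)\ge\tfrac12(1-M^{\mu-1})\,r^{\mu+H}\,\#\{k<n:B^{m_k,r}\in\cE\}.$$
By the ergodic theorem, $h$ times this cardinality tends in probability to $\PP(B\in\cE)>0$. Hence $c>0$.\fin

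We end with an example in which the remainder in (\ref{bang}) vanishes. Take $dx_t=u_t\,dB_t$ and $J(u)=-x_T$, so that $\psi\equiv1$ and $\Psi=B$. The optimal control is then almost surely unique. Indeed, for smooth $\varphi$ with $\varphi_0=0$, the convex function $y\mapsto\max_{v\in\cU}\int_0^Tv\,d(B+y\varphi)$ is almost surely differentiable at $0$ by (b). Its derivative equals $\int_0^Tu\,d\varphi$ for every optimal $u$, and countably many $\varphi$ determine $u$. By Corollary \ref{tangent}, the measure $\nu$ of Proposition \ref{pmp} is carried by a closed null set. The last assertion of Theorem \ref{local} then shows that $u-RZ$ is locally constant on an open subset of $[0,T]$ of full measure, whatever $T$ and $U$ may be.

\end{document}
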